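\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\APS}{\mathrm{APS}}

\title{Truthful Maximin Share Guarantees for Dichotomous Valuations\\ Beyond Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic mechanisms without money for dividing indivisible items among agents whose valuations are \emph{dichotomous}, meaning that every marginal value is 0 or 1. Items may be left unallocated. For submodular dichotomous valuations, Babaioff, Ezra and Feige gave a truthful mechanism that maximizes welfare, is Lorenz dominating and envy-free up to any item (EFX), and gives each agent half of her maximin share. We extend their mechanism to the larger class of XOS dichotomous valuations. The extension is truthful on the whole class and still gives half of the maximin share, which for this class is optimal even without incentives. When all valuations are submodular it has all the welfare and fairness properties above. When $s$ of them are not, it approximates welfare, Nash welfare and EFX within a factor $O(s)$, for any number of agents. It runs in polynomial time if $s$ is constant, those $s$ valuations are given as lists of sets, and the others are represented succinctly.

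We also show that the share guarantee cannot be extended to the next class. For subadditive dichotomous valuations, no deterministic truthful mechanism guarantees a positive fraction of the maximin share that is independent of the number of items, even for two agents.
\end{abstract}

\section{Introduction}

An allocator who cannot charge money has few ways of persuading agents to reveal their preferences. Letting the agents choose their bundles one after another is truthful, but it may leave the last of them with nothing. Deterministic mechanisms that are both truthful and fair are known only for restricted valuations, and it is natural to ask how mild the restriction can be.

Babaioff, Ezra and Feige~\cite{BEF} raised this question for \emph{dichotomous} valuations, in which adding an item raises the value by 0 or by 1. They gave a truthful, efficient and fair mechanism for those that are also submodular. Such an agent wants as many items as possible subject to a matroid constraint. Many simple constraints are not matroids. Consider a health network that assigns shifts to nurses. A nurse wants as many shifts as possible among those that she can attend, but all her shifts in a given month must be at one clinic. Her valuation is dichotomous and XOS, and in general it is not submodular. XOS dichotomous valuations express \emph{every} private constraint that is closed under taking subsets. We show that truthfulness and a fair share remain compatible at this level of generality.

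\subsection{Our Contribution and Techniques}

There are $n\ge 2$ agents and a set $M$ of $m$ items, and agent $i$ has a private valuation $f_i$. Formal definitions appear in Section~\ref{sec:model}. We first recall what is known.

{\bf Submodular valuations.} The main theorem of~\cite{BEF} concerns the \emph{prioritized egalitarian} (PE) mechanism. For submodular dichotomous valuations PE is truthful, and it runs in polynomial time given succinct representations. Its allocation is Lorenz dominating, maximizes welfare and Nash social welfare (NSW), and is envy-free up to any item (EFX). Each agent gets half of her maximin share, and all of it if valuations are additive.

{\bf XOS valuations.} For the next class in the hierarchy of~\cite{LLN}, the results of~\cite{BEF} are negative. No truthful mechanism always maximizes welfare, and no deterministic one guarantees more than $\sqrt3-1$ of it, even for two agents. Ignoring incentives, half of the maximin share can be guaranteed~\cite{CLLZ}, and no more~\cite{GHSSY}. We know of no earlier deterministic truthful mechanism that guarantees any constant fraction of it.

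Our main result extends the theorem of~\cite{BEF} to this class, by a mechanism that we call \emph{trimmed egalitarian} (TE).

\begin{theorem}\label{thm:main}
The deterministic mechanism TE has the following properties for agents with XOS dichotomous valuations. Here $s$ is the number of agents whose valuations are not submodular.
\begin{enumerate}
\item\label{it:truth} No agent can gain by misreporting, whatever the others report.
\item\label{it:share} Every truthful agent gets at least half of her maximin share. No allocation rule guarantees a larger fraction for all $m$.
\item\label{it:PE} If all agents are truthful and $s=0$, the allocation is a possible output of PE. In particular, it is Lorenz dominating and EFX, and it maximizes welfare and NSW.
\item\label{it:approx} If all agents are truthful, the smallest utility is as large as possible. The allocation is $\frac1{4s+2}$-EFX, and it attains $\frac1{4s+2}$ of the maximum welfare and $\frac1{8s+4}$ of the maximum NSW. For two agents it is EFX and attains $\frac23$ of the maximum welfare.
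\item\label{it:time} The running time is polynomial if a constant number of agents report lists of sets, and the others report submodular valuations with succinct representations.
\end{enumerate}
\end{theorem}

We prove items~\ref{it:truth} and~\ref{it:share} also for agents with arbitrary public entitlements, with the guarantee being half of the AnyPrice share.

The extension has costs. When $s>0$, TE may discard items that agents want. Its welfare ratio can really be $O(1/s)$ (Example~\ref{ex:s}). Thus for general XOS dichotomous profiles with many agents we obtain neither a constant welfare ratio, nor EFX, nor polynomial time. We leave open whether these can be combined with items~\ref{it:truth} and~\ref{it:share}.

Let us explain the mechanism. Agents take turns asking for one more unit of value, and a request is granted if some allocation honors it together with all earlier promises. For submodular valuations this process computes the PE utilities. For XOS valuations it can be manipulated: an agent can hide a small bundle in order to make somebody else's request fail, and later collect a large bundle. We call an agent \emph{pivotal} for a failed request if it would have succeeded had she been promised nothing. TE gives each agent only what she had been promised when she first became pivotal.

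A pivotal agent nevertheless \emph{stays in the process} and keeps accumulating promises. The items reserved for these further promises are discarded at the end. Hence one agent being pivotal has no effect on how the process treats the others. This lets us show that each agent gets her best bundle from a menu determined by the other reports. The share guarantee follows because, at every size, the menu contains all sets that avoid a limited number of items. An exchange argument bounds what an agent loses by trimming in terms of the promises made to non-submodular agents, and gives items~\ref{it:PE} and~\ref{it:approx}.

Our second result concerns the last class in the hierarchy.

\begin{theorem}\label{thm:sub}
For every $n\ge2$, every $\alpha>0$ and all sufficiently large $m$, no deterministic truthful mechanism for $n$ agents with subadditive dichotomous valuations always gives every agent an $\alpha$-fraction of her maximin share. This holds even if items may be left unallocated.
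\end{theorem}

Thus XOS is the largest class in the hierarchy whose dichotomous members admit a deterministic truthful mechanism with a constant maximin share guarantee. To prove Theorem~\ref{thm:sub}, we show that such a guarantee forces every menu to cover $M$ with a bounded number of sets. Ramsey's theorem then yields two valuations, each of which obliges the mechanism to offer the other agent a certain bundle, where the two bundles overlap too much.

\subsection{Related Work}

\subsubsection{Previous Work}

{\bf Submodular dichotomous valuations:} Barman and Verma~\cite{BV22} proved that PE is weakly group strategyproof. They also characterized truthful mechanisms and observed that the characterization holds for XOS dichotomous valuations, without giving a fair mechanism for that class. Viswanathan and Zick~\cite{VZ} and Suksompong and Teh~\cite{ST} extended PE to other objectives and to unequal entitlements, within the submodular class. Our process of turns is the General Yankee Swap of~\cite{VZ}, with feasibility tests in place of augmenting paths.

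{\bf XOS dichotomous valuations:} Without incentives, constant approximations are known for the maximin share~\cite{GHSSY,LV}, the AnyPrice share~\cite{KKM} and NSW~\cite{BV21}. Our proof of Proposition~\ref{prop:greedy} uses an idea of~\cite{BV21}, which is to bound an agent's value for all items held by much richer agents.

{\bf Truthful mechanisms:} Penalizing a pivotal agent is the idea of Clarke~\cite{Clarke}. Cole, Gkatzelis and Goel~\cite{CGG} replaced such payments by withholding a fraction of a bundle of divisible goods. TE applies this principle to indivisible items and a lexicographic objective. Lex-min \emph{lotteries} are truthful in expectation in many dichotomous settings~\cite{BM,KPS}, with guarantees stated for expected utilities. Amanatidis et al.~\cite{ABCM} ruled out a constant maximin share guarantee for deterministic truthful mechanisms with two additive agents. Unlike Theorem~\ref{thm:sub}, their result uses non-dichotomous values and requires all items to be allocated.

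\subsubsection{Recent Work}

Closest to our share guarantee is the work of Chen, Li, Luo and Zhang~\cite{CLLZ}. They compute in polynomial time an allocation that gives half of the AnyPrice share to agents with XOS dichotomous valuations. We attain the same optimal ratio truthfully, and we use their pricing argument in Proposition~\ref{prop:share}. Shah and Verma~\cite{SV} give a truthful, fair and efficient mechanism for a different domain, in which the \emph{values} of sets are 0 or 1. Constant fractions of the maximin share are now known to be attainable for all subadditive valuations~\cite{SA1,SA2}, so the obstacle in Theorem~\ref{thm:sub} is truthfulness.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Valuations}

A valuation $f$ is \emph{dichotomous} if $f(\emptyset)=0$ and $f(S\cup\{g\})-f(S)\in\{0,1\}$ for all $S\subseteq M$ and $g\in M$. We consider three nested classes.
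\begin{itemize}
\item $f$ is \emph{submodular} if the marginal value of an item never increases as the set grows. Submodular dichotomous valuations are the matroid rank functions (MRFs). As in~\cite{BEF}, a \emph{succinct representation} of an MRF is one that can be validated and evaluated in polynomial time.
\item $f$ is \emph{XOS} if it is a maximum of nonnegative additive functions.
\item $f$ is \emph{subadditive} if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$.
\end{itemize}

A set $T$ is \emph{independent} for a dichotomous $f$ if $f(T)=|T|$. Subsets of independent sets are independent.

\begin{lemma}[{\cite[Theorem 2]{BV21}}]\label{lem:xos}
For a dichotomous $f$ the following are equivalent: (i) $f$ is XOS; (ii) every set $S$ has an independent subset of size $f(S)$; (iii) there is a family $F$ of sets with $f(S)=\max_{T\in F}|S\cap T|$ for all $S$.
\end{lemma}

In case (iii) we say that the agent \emph{lists} the sets of $F$.

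\subsection{Allocations}

An \emph{allocation} $A=(A_1,\dots,A_n)$ consists of disjoint bundles, which need not cover $M$. Its \emph{welfare} is $\sum_i f_i(A_i)$. It \emph{realizes} a vector $x\in\mathbb Z_{\ge0}^n$ if each $A_i$ is independent for $f_i$ and has size $x_i$. A vector is \emph{feasible} if some allocation realizes it. A nonnegative integer vector below a feasible vector is feasible. For XOS dichotomous valuations, Lemma~\ref{lem:xos} shows that the feasible vectors are exactly the utility vectors of allocations.

We write $e_j$ for the $j$th unit vector, and $x^{-i}$ for $x$ with coordinate $i$ set to zero. We use the following exchange property, proved in~\cite[Appendix B.2]{BEF}; see also~\cite[Lemmas 2.2 and 2.3]{VZ}.

\begin{lemma}\label{lem:exchange}
Suppose that all valuations are MRFs, that $u$ and $w$ are feasible, and that $u_j<w_j$. Then $u+e_j$ is feasible, or $u+e_j-e_l$ is feasible for some $l$ with $u_l>w_l$.
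\end{lemma}

\subsection{Mechanisms}

A \emph{mechanism} for a class of valuations maps reports from that class to an allocation. Any other report is treated as the zero valuation. The mechanism is \emph{truthful} if, for all reports of the others, reporting her own valuation gives each agent a bundle that she values at least as much as the bundle given by any other report. All mechanisms considered below are deterministic.

\subsection{Fairness}

Agent $i$ has a public \emph{entitlement} $b_i>0$, with $\sum_i b_i=1$. Entitlements are equal unless we say otherwise.

\begin{enumerate}
\item The \emph{maximin share} of $i$ is the largest $\mu$ such that $M$ can be split into $n$ bundles, each worth at least $\mu$ to her.
\item Her \emph{AnyPrice share}~\cite{APS} is $\APS_i=\min_p\max\{f_i(S):p(S)\le b_i\}$, where $p$ ranges over nonnegative item prices that sum to 1. For $b_i=1/n$ it is at least the maximin share, since one of any $n$ disjoint bundles is affordable.
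\item An allocation is \emph{$\alpha$-EFX} if $f_i(A_i)\ge\alpha f_i(A_l\setminus\{g\})$ for all agents $i,l$ and all $g\in A_l$. EFX means 1-EFX.
\item To compare two vectors, sort each in increasing order. The \emph{lex-min} order compares the sorted vectors lexicographically. An allocation is \emph{Lorenz dominating} if it maximizes all prefix sums of the sorted utility vector simultaneously. It is then lex-min maximal.
\item The \emph{NSW} of an allocation is the geometric mean of the utilities.
\end{enumerate}

For MRFs, PE outputs an allocation with independent bundles that is Lorenz dominating for the perturbed utilities $f_i(A_i)+i/n^2$. Such an allocation always exists~\cite{BEF}.

\section{XOS Dichotomous Valuations}\label{sec:xos}

In this section we prove Theorem~\ref{thm:main}. All valuations are XOS dichotomous. The obvious way to extend PE is to choose a lex-min maximal allocation. This is not truthful, however ties are broken.

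\begin{example}\label{ex:lexmin}
Agent~1 lists $\{a,b,c\}$ and $\{c,d\}$, and agent~2 lists $\{a,b\}$ and $\{d\}$. The unique lex-min maximal utility vector is $(2,2)$. If agent~1 lists only $\{a,b,c\}$, then $(2,2)$ becomes infeasible, and the unique lex-min maximal vector is $(3,1)$.
\end{example}

\subsection{Lex-min Allocations}

Give every agent $m$ \emph{turns}. The $k$th turn of agent $i$ takes place at time $k/b_i$, with ties broken in favor of lower indices. Number all turns $1,\dots,nm$ in this order. With equal entitlements there are $m$ rounds, each in the order $1,\dots,n$.

The \emph{run} maintains a feasible vector $x$, initially zero. In a turn of agent $j$, if $x+e_j$ is feasible then the turn is \emph{accepted} and $x$ becomes $x+e_j$. Otherwise the turn is \emph{rejected}. Since $x$ only grows, an agent who is rejected once is rejected in all her later turns. Let $x(t)$ be the vector after turn $t$, and let $y$ be the final vector. The following proposition is proved in Appendix~\ref{app:xos}.

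\begin{proposition}\label{prop:greedy}
Suppose that entitlements are equal, and let $B$ realize $y$.
\begin{enumerate}
\item Among feasible vectors $w$, the vector $y$ is the only one for which $(w_i+i/n^2)_i$ is lex-min maximal.
\item $B$ is $\frac12$-EFX, and it attains $\frac12$ of the maximum welfare and $\frac14$ of the maximum NSW.
\end{enumerate}
\end{proposition}

\subsection{The Trimmed Egalitarian (TE) Mechanism}

Suppose that a turn of agent $j$ is rejected when the current vector is $x$. Agent $i$ is \emph{pivotal} in this turn if $(x+e_j)^{-i}$ is feasible. In particular, $j$ herself is pivotal. The mechanism is as follows.

\begin{enumerate}
\item Carry out the entire run on the reported valuations, and choose any allocation $B$ that realizes the final vector $y$.
\item Let the \emph{quota} $q_i$ be the value of $x_i$ in the first turn in which $i$ is pivotal. If there is no such turn, let $q_i=y_i$.
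\item Give each agent $i$ any subset $A_i\subseteq B_i$ of size $q_i$.
\end{enumerate}

For instance, after the misreport in Example~\ref{ex:lexmin}, agent~1 is pivotal in the second turn of agent~2. She has $y_1=3$ but receives only two items.

Fix an agent $i$, and let $t_k$ be the number of her $k$th turn. Let $z(t)$ be the vector after turn $t$ in the run in which all turns of $i$ are skipped. Call a set $S$ \emph{admissible} for $i$ if it is empty, or if $z(t_{|S|})$ can be realized without using any item of $S$. Admissibility does not depend on the report of $i$, because $z_i(t)=0$ for all $t$. Subsets of admissible sets are admissible, because $z(t)$ is nondecreasing in $t$.

\begin{lemma}\label{lem:menu}
For arbitrary entitlements, $A_i$ is admissible, and no set that is admissible and independent for the report of $i$ has more than $q_i$ items.
\end{lemma}

\begin{proof}
Let $\tau$ be the first turn in which $i$ is pivotal, or $nm+1$ if there is none. All turns of $i$ before $\tau$ are accepted, so she has exactly $q_i$ turns before $\tau$. We claim that
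\begin{equation}\label{eq:couple}
z(t)=x(t)^{-i}\qquad\text{for all } t<\tau .
\end{equation}
We use induction on $t$, and write $x$ for $x(t-1)$. A turn of $i$ changes neither side. If a turn of $j\ne i$ is accepted in the actual run, then $(x+e_j)^{-i}$ is feasible, so it is also accepted in the run without $i$. If it is rejected, then $(x+e_j)^{-i}$ is infeasible since $i$ is not pivotal, so it is rejected in both runs. This proves~\eqref{eq:couple}.

If $q_i>0$ then $t_{q_i}<\tau$, so $z(t_{q_i})\le y^{-i}$. This vector is realized by subsets of the bundles $B_l$ with $l\ne i$, which are disjoint from $A_i$. Hence $A_i$ is admissible.

Suppose that some admissible independent set has more than $q_i$ items. Passing to a subset, we may assume that it has exactly $k=q_i+1$ items. Then $z(t_k)+ke_i$ is feasible, and $\tau\le t_k\le nm$. Let turn $\tau$ belong to agent $j$, and let $x=x(\tau-1)$. We have $z(\tau)=(x+e_j)^{-i}$. For $j=i$ this follows from~\eqref{eq:couple}. For $j\ne i$ it follows from~\eqref{eq:couple} and the fact that $i$ is pivotal, which makes the run without $i$ accept the turn. Since $x_i=q_i$, we get
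\[
x+e_j\;\le\; z(\tau)+ke_i\;\le\; z(t_k)+ke_i .
\]
So $x+e_j$ is feasible, although turn $\tau$ was rejected. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:truth}
For XOS dichotomous valuations and arbitrary entitlements, TE is truthful.
\end{theorem}

\begin{proof}
Fix the reports of the agents other than $i$, and thereby the sets admissible for $i$. Let $A'_i$ be her bundle under an arbitrary report. It is admissible by Lemma~\ref{lem:menu}. By Lemma~\ref{lem:xos} it contains a set $T$ of size $f_i(A'_i)$ that is independent for her true valuation, and $T$ is admissible too. Applying Lemma~\ref{lem:menu} to the truthful report gives $f_i(A'_i)=|T|\le q_i=f_i(A_i)$.
\end{proof}

\subsection{The Share Guarantee}

\begin{proposition}\label{prop:share}
For XOS dichotomous valuations and arbitrary entitlements, TE gives every truthful agent $i$ a value of at least $\APS_i/2$.
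\end{proposition}

\begin{proof}
We may assume that $q_i<m$. Let $k=q_i+1$, and let $U$ be the set of items used by an allocation that realizes $z(t_k)$. By time $k/b_i$ agent $l$ has had at most $kb_l/b_i$ turns, so $b_i|U|\le(1-b_i)k$. Every set of $k$ items outside $U$ is admissible. Lemmas~\ref{lem:xos} and~\ref{lem:menu} therefore give $f_i(M\setminus U)\le q_i$.

As in~\cite[Lemma 1]{CLLZ}, spread the prices uniformly over $U$ (or arbitrarily, if $U$ is empty). An affordable set contains at most $b_i|U|$ items of $U$, and each of them adds at most 1 to its value. Hence
\[
\APS_i\le f_i(M\setminus U)+b_i|U|\le q_i+(1-b_i)(q_i+1)<2q_i+1 .
\]
Since $\APS_i$ is an integer, $\APS_i\le 2q_i$.
\end{proof}

The ratio $\frac12$ is known to be optimal~\cite{GHSSY}. We include an instance for completeness.

\begin{example}\label{ex:half}
Number $2n$ items modulo $2n$. Agents $1,\dots,n-1$ list the pairs $\{2r-1,2r\}$, and agent $n$ lists the pairs $\{2r,2r+1\}$. Every maximin share is 2. If the first $n-1$ agents get value 2, what remains is worth at most 1 to agent $n$.
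\end{example}

\subsection{The Cost of Trimming}

The next lemma shows that an agent can be trimmed only on account of other agents who are not submodular.

\begin{lemma}\label{lem:trim}
Suppose that entitlements are equal and that $s$ of the reported valuations are not submodular. Then $y_i\le(2s+1)q_i$ for every agent $i$.
\end{lemma}

\begin{proof}
If $i$ is never pivotal, or is first pivotal in a turn of her own, then $y_i=q_i$. So suppose that she is first pivotal in a turn of $j\ne i$, with current vector $x$. Then $x_i=q_i$, the vector $x+e_j$ is infeasible, and $w=(x+e_j)^{-i}$ is realized by some allocation $W$. In particular $q_i\ge1$.

Let $Q$ be the set of non-submodular agents other than $i$, and let $R$ be the set of submodular agents other than $i$. Put $U=\bigcup_{l\in Q}W_l$. Consider the auxiliary instance with items $M\setminus U$ and agents $R\cup\{i\}$, in which $i$ has the additive valuation $|S\cap B_i|$. All its valuations are MRFs, and the restriction of $w$ is feasible in it.

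For $l\in R$ choose $Y_l\subseteq B_l$ of size $x_l$. The sets $Y_l\setminus U$ and $B_i\setminus U$ realize a vector $u$ in the auxiliary instance, with $u_l\le w_l$ for all $l\in R$. Apply Lemma~\ref{lem:exchange} repeatedly, raising coordinates in $R$ until $u_l=w_l$ for all $l\in R$. Throughout, $u$ can exceed $w$ only in coordinate $i$. So each step lowers no coordinate other than $u_i$, and lowers $u_i$ by at most 1. The number of steps is $\sum_{l\in R}\bigl(w_l-x_l+|Y_l\cap U|\bigr)$. As $B_i$ and the sets $Y_l$ are disjoint, at the end
\[
u_i\;\ge\; y_i-|U|-\sum_{l\in R}(w_l-x_l)\;=\;y_i-1-\sum_{l\in Q}x_l .
\]

Now give the agents of $Q$ their bundles $W_l$. In the original instance this realizes a vector that agrees with $x+e_j$ outside coordinate $i$, and equals $u_i$ there. Since $x+e_j$ is infeasible, $u_i\le q_i-1$. Therefore $y_i\le q_i+\sum_{l\in Q}x_l$.

Finally, agent $i$ has had exactly $q_i$ turns so far, so every other agent has had at most $q_i+1\le2q_i$ turns. Thus $x_l\le 2q_i$ for every $l$, and $|Q|\le s$.
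\end{proof}

For two agents we have better bounds, proved in Appendix~\ref{app:xos}.

\begin{proposition}\label{prop:two}
For two truthful agents with XOS dichotomous valuations and equal entitlements, TE is EFX and attains $\frac23$ of the maximum welfare. No deterministic mechanism that is truthful on this class, and maximizes welfare whenever both valuations are additive, guarantees a larger fraction for all $m$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item~\ref{it:truth} is Theorem~\ref{thm:truth}. Item~\ref{it:share} follows from Proposition~\ref{prop:share} and Example~\ref{ex:half}.

If $s=0$, Lemma~\ref{lem:trim} gives $A=B$. The perturbed utility vector of PE is lex-min maximal, so by Proposition~\ref{prop:greedy} the utility vector of PE is $y$. Hence $A$ is a possible output of PE. The remaining claims of item~\ref{it:PE} are the properties of PE proved in~\cite{BEF}.

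If $(k,\dots,k)$ is feasible, no turn in the first $k$ rounds is rejected, so all quotas are at least $k$. Hence the smallest utility is as large as possible. Next, $A_l\subseteq B_l$ and $f_l(A_l)\ge f_l(B_l)/(2s+1)$ for all $l$. So each of the three ratios in Proposition~\ref{prop:greedy} drops by a factor of at most $2s+1$ when we pass from $B$ to $A$. Together with Proposition~\ref{prop:two}, this proves item~\ref{it:approx}.

TE makes $O(n^2m)$ feasibility tests. To test a vector $x$, try every way of choosing one set from each reported list, and make the corresponding agents additive on the chosen sets. With a constant number of lists there are polynomially many choices. Each choice gives MRFs $f'_l$, and $x$ is feasible exactly when, for some choice, the MRFs $\min(x_l,f'_l)$ admit welfare $\sum_l x_l$. Matroid intersection~\cite{Edmonds} decides this in polynomial time and finds a realizing allocation, as in~\cite{BEF}. This proves item~\ref{it:time}.
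\end{proof}

\section{Subadditive Dichotomous Valuations}\label{sec:sub}

In this section we prove Theorem~\ref{thm:sub}. Suppose that a truthful mechanism for subadditive dichotomous valuations guarantees an $\alpha$-fraction of the maximin share. Let agents $3,\dots,n$ have the zero valuation. Set
\[
C=\lceil n(1+1/\alpha)\rceil,\qquad D=C^2,\qquad t=(D+1)^2,\qquad h=2t .
\]

Given the reports of the others, the \emph{menu} of an agent consists of all subsets of bundles that she can obtain by some report. By truthfulness, a truthful agent values her bundle at least as much as any set in her menu.

\begin{lemma}\label{lem:cover}
For every menu, the items can be colored with $C$ colors so that every monochromatic set of at least two items belongs to the menu.
\end{lemma}

\begin{proof}
Let $c(S)$ be the least number of sets that cover $S$, where each set is a singleton or belongs to the menu. Then $c$ is subadditive and dichotomous. An agent with valuation $c$ receives a set in her menu, which is worth at most 1.

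Her maximin share is at least $\mu=\lfloor c(M)/n\rfloor$. Indeed, by adding items one at a time we can form disjoint sets of value exactly $\mu$. After $r\le n-1$ of them are removed, subadditivity shows that the rest is worth at least $c(M)-r\mu\ge\mu$. Hence $\alpha\mu\le1$, and so $c(M)\le C$. Color each item by the first set that contains it in a smallest cover of $M$.
\end{proof}

For a chain $K_1\subset\dots\subset K_t\subseteq M$ with $|K_1|\ge 2t$, define the \emph{chain valuation}
\[
f(S)=\min(|S|,t)+\max\Bigl(0,\ \max_{1\le a\le t}\bigl(a-|K_a\setminus S|\bigr)\Bigr).
\]

\begin{lemma}\label{lem:chain}
A chain valuation is subadditive and dichotomous. It satisfies $f(K_a)\ge t+a$, and $f(S)<t+a$ whenever $|K_a\setminus S|\ge t$.
\end{lemma}

\begin{proof}
Both summands have marginals in $\{0,1\}$. The second is zero unless $|S|>t$, so they never increase in the same step. Thus $f$ is dichotomous.

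If $|T|\le t$, then $f(S\cup T)\le f(S)+|T|=f(S)+f(T)$. If both $S$ and $T$ have more than $t$ items, then $f(S)+f(T)\ge2t\ge f(S\cup T)$. Thus $f$ is subadditive.

The bound on $f(K_a)$ is immediate. If $|K_a\setminus S|\ge t$, the terms with index at least $a$ are nonpositive, and the other terms are smaller than $a$.
\end{proof}

We now construct an ordered pattern from which the chains will be taken. Its points have labels in $\{1,\dots,t\}$. Given numbers $R_1,\dots,R_t$, an \emph{$a$-cell} is a sequence that has $DR_a$ \emph{own points}, all labeled $a$. Unless $a$ is a multiple of $D+1$, the cell also has \emph{subcells}: an $(a+1)$-cell before the first own point, one after the last, and one between every two consecutive own points.

For $\sigma=0,\dots,D$, \emph{stage} $\sigma$ is a $(\sigma(D+1)+1)$-cell. The pattern $P$ consists of all the stages, with later stages placed further to the \emph{left}. Let $P_a$ be the set of points with label at most $a$. Its size depends only on $R_1,\dots,R_a$, so we may define the increasing sequence $R_1=h$ and $R_{a+1}=|P_a|$. The pattern depends only on $n$ and $\alpha$.

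\begin{lemma}\label{lem:pattern}
For every coloring of $P$ with $D$ colors there are a label $a$, a color $\gamma$, and points $o_1<\dots<o_h$ of $P_a$ with color $\gamma$, such that each of the following places holds at least $|P_a|$ points of color $\gamma$:
\begin{enumerate}
\item the part of $P$ to the left of all of $P_a$;
\item for each $r$, an interval disjoint from $P_a$ immediately to the left of $o_r$, and another such interval immediately to its right.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a color \emph{rich} in an $a$-cell if at least $R_a$ points of the cell have it, counting points at all depths. Every cell has a rich color, and a color that is rich in a subcell is rich in the cell.

Start from a stage, and move to a subcell with strictly fewer rich colors for as long as possible. There are at most $D-1$ moves, and a stage has $D+1$ levels. So we stop at an $a$-cell that has subcells, all with the same rich colors as the cell itself. Some color $\gamma$ appears on at least $R_a\ge h$ of its own points. Let $o_1,\dots,o_h$ be such points. The color $\gamma$ is rich in every subcell, so each subcell has at least $R_{a+1}=|P_a|$ points of this color. The subcells are disjoint from $P_a$, which gives the second property.

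Do this in all $D+1$ stages. Two stages yield the same color $\gamma$. Take $a$ and the points $o_r$ from the earlier of the two. The later one lies to the left of $P_a$ and has at least $R_{a+1}$ points of color $\gamma$, which gives the first property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Order the items. For a set $X$ of $|P|$ items, let $\varphi_X$ be the increasing bijection from $P$ to $X$, and let $\psi_X$ be the decreasing one. Let $f_X$ and $g_X$ be the chain valuations of $(\varphi_X(P_a))_a$ and $(\psi_X(P_a))_a$, respectively. Using Lemma~\ref{lem:cover}, fix a coloring $\chi^2_X$ for the menu of agent~2 when agent~1 reports $f_X$. Likewise, fix a coloring $\chi^1_X$ for the menu of agent~1 when agent~2 reports $g_X$. Then $X$ induces the coloring
\[
p\mapsto\bigl(\chi^2_X(\varphi_X(p)),\ \chi^1_X(\psi_X(p))\bigr)
\]
of $P$ with $D$ colors. There are $D^{|P|}$ possible colorings of $P$. By Ramsey's theorem~\cite{Ramsey}, if $m$ is large enough then there is a set $H$ of $2|P|$ items, all of whose subsets of size $|P|$ induce the same coloring. Apply Lemma~\ref{lem:pattern} to this coloring.

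Let $P'$ be a mirror image of $P$, with the same labels and colors, and let $o'_1<\dots<o'_h$ be the images of the chosen points. Write the points of $P_a$ in order as $G_0\,o_1\,G_1\cdots o_h\,G_h$, where the blocks $G_r$ may be empty. Similarly, write $P'_a$ as $G'_0\,o'_1\,G'_1\cdots o'_h\,G'_h$. Identify $o'_r$ with $o_r$, and form the sequence
\[
Z\;=\;G'_0\,G_0\;\,o_1\;\,G_1\,G'_1\;\,o_2\;\cdots\;o_{h-1}\;\,G_{h-1}\,G'_{h-1}\;\,o_h\;\,G'_h\,G_h .
\]
Every block has at most $|P_a|$ points, so Lemma~\ref{lem:pattern} provides two order-preserving embeddings of $Z$.
\begin{itemize}
\item \emph{Into $P$.} Map the points of $P_a$ to themselves. Map each primed block to points of color $\gamma$: the block $G'_0$ to the left of all of $P_a$, the block $G'_r$ immediately to the left of $o_{r+1}$ for $1\le r<h$, and $G'_h$ immediately to the right of $o_h$.
\item \emph{Into $P'$.} Map the points of $P'_a$ to themselves. Map each unprimed block to points of color $\gamma$: the block $G_0$ immediately to the left of $o'_1$, the block $G_r$ immediately to the right of $o'_r$ for $1\le r<h$, and $G_h$ to the right of all of $P'_a$.
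\end{itemize}

Glue $P$ and $P'$ along these two copies of $Z$. In each gap of $Z$, including the two ends, put the remaining points of $P$ before those of $P'$. This gives a linear order on at most $2|P|$ points that extends both orders. Embed it in $H$, and let $X$ and $Y$ be the images of $P$ and $P'$.

Put $K=\varphi_X(P_a)$ and $K'=\psi_Y(P_a)$, and let $\Gamma\subseteq P$ be the set of points of color $\gamma$. By construction,
\[
K\subseteq\psi_Y(\Gamma),\qquad K'\subseteq\varphi_X(\Gamma),\qquad |K\cap K'|\ge h=2t .
\]
Thus $K$ is monochromatic under $\chi^1_Y$, and $K'$ is monochromatic under $\chi^2_X$.

Now let agents~1 and~2 have the valuations $f_X$ and $g_Y$. Then $K$ is in the menu of agent~1 and $K'$ is in the menu of agent~2. By Lemma~\ref{lem:chain}, both must get value at least $t+a$. Their bundles are disjoint, so one of them misses at least $t$ items of $K\cap K'$. By the same lemma her value is below $t+a$, a contradiction.
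\end{proof}

\appendix

\section{Missing Proofs for XOS Valuations}\label{app:xos}

\subsection{Properties of the Lex-min Allocation}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
For the first item, let $w\ne y$ be feasible. Consider the earliest turn, say the $k$th turn of agent $j$, for which exactly one of $y_j\ge k$ and $w_j\ge k$ holds. Then $\min(y_j,w_j)=k-1$, and the vector $x$ before this turn satisfies $x\le w$ and $x_j=k-1$. If $w_j\ge k$, then $x+e_j\le w$ is feasible, so $y_j\ge k$ as well, a contradiction. Hence $w_j=k-1<y_j$.

The turns are ordered in the same way as the numbers $k-1+j/n^2$. By the choice of the turn, the two perturbed vectors have the same entries below $k-1+j/n^2$, and only that of $w$ has an entry equal to this number. So the perturbed vector of $y$ is strictly larger in the lex-min order.

For the second item, define
\[
L_i=\{l\ne i: y_l\le2y_i+1\},\qquad H_i=M\setminus\bigcup_{l\in L_i}B_l .
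\]
We claim that $f_i(H_i)\le y_i$. Otherwise $H_i$ contains a set $T$ of size $y_i+1$ that is independent for $i$. Her turn in round $y_i+1$ was rejected, at a vector $x$ with $x_i=y_i$ and $x_l\le\min(y_l,y_i+1)$ for all $l$. But $|B_l\setminus T|\ge\min(y_l,y_i+1)$ for every $l\ne i$. So $x+e_i$ is feasible, a contradiction.

Let $g\in B_l$. If $l\in L_i$ then $f_i(B_l\setminus\{g\})\le y_l-1\le2y_i$. Otherwise $B_l\subseteq H_i$, and so $f_i(B_l)\le y_i$. Thus $B$ is $\frac12$-EFX.

Let $W$ realize any feasible vector $w$. The claim gives $|W_i\cap H_i|\le y_i$, and hence
\begin{equation}\label{eq:charge}
w_i\le y_i+\sum_{l\in L_i}|W_i\cap B_l| .
\end{equation}
Summing over $i$ gives $\sum_iw_i\le2\sum_iy_i$.

For NSW we may assume that all $w_i$ are positive. Then the whole first round is accepted, so all $y_i$ are positive, and $y_l\le3y_i$ for $l\in L_i$. By~\eqref{eq:charge},
\[
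\sum_i\frac{w_i}{y_i}\le n+3\sum_l\sum_i\frac{|W_i\cap B_l|}{y_l}\le4n .
\]
So the geometric mean of the ratios $w_i/y_i$ is at most 4.
\end{proof}

\subsection{Two Agents}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Some turn is rejected, since $(m,m)$ is infeasible. Let the first rejected turn belong to $j$, let $i$ be the other agent, and let $x$ be the current vector. Put $k=x_j$. Then $q_j=k$ and $x_i\in\{k,k+1\}$, so $q_i\ge k$. We show that the allocation is EFX and that the maximum welfare is at most $q_i+2k$. This suffices, since $q_i+2k\le\frac32(q_i+k)$.

\emph{Case 1: $f_j(M)=k$.} Agent $i$ is not pivotal in any turn of $j$, so $q_i=y_i$. Setting aside $k$ items for $j$ lowers the value available to $i$ by at most $k$, so $y_i\ge f_i(M)-k$. The maximum welfare is therefore at most $f_i(M)+k\le q_i+2k$. Agent $j$ has her highest possible value and $q_i\ge|A_j|$, so there is no envy.

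\emph{Case 2: $f_j(M)>k$.} Now $i$ is pivotal, so $q_i=x_i$. The bundles are independent and their sizes differ by at most 1, which gives EFX. Agent $i$ has an independent set of size $q_i$, and agent $j$ has one of size $k+1$. If either agent had an independent set of size $q_i+k+1$, then $x+e_j$ would be feasible. So both value $M$ at most $q_i+k$. Since $x+e_j$ is infeasible, every feasible $w$ has $w_j\le k$ or $w_i\le q_i-1\le k$. The maximum welfare is again at most $q_i+2k$.

For optimality we follow an argument of~\cite{BEF}. Let $T$ and $T'$ be disjoint sets of sizes $2k+1$ and $k$. If both agents list only $T$, welfare maximization gives one of them value at least $k+1$. Suppose that this agent lists both $T$ and $T'$. By truthfulness she still gets at least $k+1$, so her value comes from items of $T$. The welfare is then at most $2k+1$, whereas the maximum is $3k+1$. The ratio tends to $\frac23$ as $k$ grows.
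\end{proof}

\subsection{The Dependence on $s$}

The welfare bound of Theorem~\ref{thm:main} is tight for TE up to a constant factor.

\begin{example}\label{ex:s}
Let $s\ge2$ and $k=2s^2$. Take sets $T_{l,r}$ of size $k$, for $1\le l,r\le s$. If $l\ne l'$ and $r\ne r'$, then $T_{l,r}$ and $T_{l',r'}$ share one item, which lies in no other set. Otherwise distinct sets are disjoint. Each set has $k-(s-1)^2\ge k/2$ unshared items.

There are $s$ large agents, followed in the order by $s$ small agents. Large agent $r$ is additive on the unshared items of $T_{1,r},\dots,T_{s,r}$, of which there are at least $sk/2\ge k$. Small agent $l$ lists $T_{l,1},\dots,T_{l,s}$ and a set of $k-1$ further items that nobody else wants.

All turns are accepted until the turns of the small agents in round $k$. These cannot all be accepted, because the small agents would have to use a common index $r$, leaving large agent $r$ nothing. At the first rejection every large agent $r$ is pivotal, since without her each small agent $l$ can take $T_{l,r}$. So every agent receives at most $k$ items, and the welfare is at most $2sk$. The large agents alone could obtain $s^2k/2$. Hence TE attains at most $4/s$ of the maximum welfare.
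\end{example}

\end{document}
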